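# Equilibrium Supports in Colonel Blotto Games with Inefficient Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players each allocate $N$ indivisible units over an even number $K\ge4$ of battlefields. A won battlefield is worth $1$, and a tied one is worth $\alpha/2$ to each player. Ewerhart and Kaźmierowski (2024) showed that, if $K$ divides $N$, every allocation with no bid above $2N/K$ is used in some equilibrium. They left open what happens above that level when $\alpha<1$. We prove three results. If $\alpha=0$, the level can be raised to $2N/K+1$, for every $N$. If $0\le\alpha\le1$ and $N\ge K$, no equilibrium uses a bid above $2N/K+C$, where $C$ is an absolute constant. If $\alpha=0$, $K$ divides $N$, and both $K$ and $N/K$ exceed an absolute constant, then an allocation is used in some equilibrium if and only if no bid exceeds $2N/K+1$. In the Arad-Rubinstein game ($N=120$, $K=6$, $\alpha=0$), every allocation with bids up to 41 is used in some equilibrium, while $(60,30,30,0,0,0)$ is not. The exact set for that particular game remains open.

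## 1. Preliminaries

### 1.1 Introduction

In the experiment of Arad and Rubinstein (2012), two colonels divide 120 soldiers among six battlefields, and a tie earns nothing for either of them. The game is therefore not constant-sum. Ewerhart and Kaźmierowski (2024), henceforth EK, embedded it in a family of games in which a tie is worth $\alpha/2$. Following Tukey (1949), they call a pure strategy *good* if it is played with positive probability in some Nash equilibrium. Their main result on the equilibrium set (EK, Prop. 2) assumes that $K$ is even, $K$ divides $N$, and $\alpha\in[0,2]$. It says that every allocation whose bids are at most twice the fair share $N/K$ is good.

For $\alpha=1$, the converse follows from the interchangeability of equilibria (Dziubiński, 2017; EK, Cor. 4). For $\alpha<1$, that argument is unavailable. EK (Prop. 3) exclude allocations that occupy too few battlefields, but this does not even rule out placing one unit on each of $K-1$ battlefields and everything else on the last. They ask about the gap between their two results, and mention $(60,30,30,0,0,0)$ as an undecided case. The present paper studies this gap.

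### 1.2 Contribution

Throughout, $K\ge4$ is even. We first show that the converse of the result of EK is false under the Arad-Rubinstein rule $\alpha=0$. There is an equilibrium in which one player uses *every* allocation with bids up to $2N/K+1$. No divisibility assumption is needed (Proposition 1).

Second, the converse holds up to an absolute additive constant whenever $\alpha\in[0,1]$ and $N\ge K$. In that case, moreover, all equilibria have nearly uniform marginal distribution functions (Proposition 2). We also decide the example of EK (Proposition 3).

Third, we close the gap completely for large games with $\alpha=0$. If $K$ divides $N$, and $K$ and $N/K$ are large enough, the good strategies are exactly those with bids up to $2N/K+1$ (Proposition 4).

The two upper bounds apply to all Nash equilibria, without any symmetry across players or battlefields. Their constants are large and are not computed here. In particular, we do not determine all good strategies for $N=120$ and $K=6$.

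### 1.3 Related literature

Hart (2008) solved the constant-sum game with equal budgets by way of the General Lotto game, in which budgets bind only in expectation. Splitting resources within pairs of battlefields, and the special role of odd and even bids, go back to his work and are also used by EK. Dziubiński (2017) characterized the equilibrium marginals, averaged over battlefields, in the divisible constant-sum case. Dziubiński (2025) treats unequal budgets. Discrete all-pay auctions are studied by Dechenaux et al. (2006), who allow for modified tie-breaking, and by Dziubiński and Jahn (2023). Bichler and Ghosh (2026) study the complexity of computing equilibria in discrete Blotto games. Apart from the results of EK, we know of no earlier description of the good strategies for $\alpha<1$.

Replacing the budget by a shadow price is the standard way to construct equilibria. Our task is the reverse one, since we must show that an arbitrary equilibrium is close to one supported by prices. Two further ideas are borrowed. Rounding one battlefield at a time is the Shapley-Folkman argument (Starr, 1969), which Bichler and Ghosh also apply to Blotto games. That sums of dense sets of integers contain long progressions is a theme of additive number theory (e.g., Lev, 2010). We prove the versions that we need.

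### 1.4 Overview of the paper

Section 2 sets up the model. Section 3 constructs new good strategies, and Section 4 excludes others. Section 5 contains the characterization for large games. Section 6 considers symmetric equilibria, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. The model

### 2.1 Setup and notation

Players $A$ and $B$ choose *allocations* from
$$S=\Big\{s\in\mathbb Z_{\ge0}^K:\ \sum_k s_k=N\Big\},\qquad N\ge1 .$$
The coordinates are called *bids*. In the game $\mathcal B_\alpha(N,K)$, playing $s$ against $s'$ yields
$$\sum_{k=1}^K\Big(\mathbf 1_{s_k>s'_k}+\frac\alpha2\,\mathbf 1_{s_k=s'_k}\Big).$$
We write
$$m=N/K,\qquad n=\lfloor 2m\rfloor+1,\qquad S_j=\{s\in S:\ \max_k s_k\le j\}.$$

### 2.2 Assumptions

Each result names the assumptions that it uses.

**Assumption 1.** *$K$ is even and $K\ge4$.*

**Assumption 2.** *$K$ divides $N$.*

**Assumption 3.** *$\alpha\in[0,1]$.*

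For $K=2$, no bid can exceed $2m$, so the question does not arise. Some upper bound on $\alpha$ is needed, because every allocation is good once $\alpha\ge2(K-1)/K$ (EK, Prop. 6).

### 2.3 Equilibrium concept

We consider Nash equilibria in mixed strategies, and denote the random allocations of $A$ and $B$ by $X$ and $Y$. A player *uses* a bid on a battlefield if she makes it there with positive probability. Expected payoffs depend only on the marginal distributions of the $X_k$ and $Y_k$.

### 2.4 A benchmark strategy

Impose Assumption 1 and write $2m=n-1+\gamma$ with $\gamma\in[0,1)$. Then $\gamma K/2$ is an integer. The strategy $\sigma^0$ partitions the battlefields into pairs at random. It gives $n$ units to $\gamma K/2$ randomly chosen pairs and $n-1$ units to each remaining pair. The units of each pair are split uniformly, independently across pairs. Every marginal of $\sigma^0$ equals $p^0$, where
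$$p^0(x)=\lambda:=\frac{n+1-\gamma}{n(n+1)}\quad(0\le x<n),\qquad p^0(n)=\frac{\gamma}{n+1}\le\lambda .$$
Under Assumption 2, $p^0$ is uniform on $\{0,\dots,2m\}$.

## 3. Good strategies beyond twice the fair share

### 3.1 An equilibrium with large support

**Proposition 1.** *Impose Assumption 1 and let $\alpha=0$. There is an equilibrium in which player $B$ plays $\sigma^0$ and the support of player $A$'s strategy is $S_n$. Thus, every allocation with no bid above $2m+1$ is good.*

**Proof.** See Subsection 3.2. ∎

Against uniform marginals on $\{0,\dots,2m\}$, raising a bid from $2m$ to $2m+1$ exactly pays for itself when $\alpha=0$. The issue is whether $A$ can use such bids while keeping $B$ content and spending exactly $N$ in every realization.

### 3.2 Proof of Proposition 1

Suppose that all marginals of the opponent equal $p$, and that $p(0)=\dots=p(j-1)=\max_x p(x)$. Then a bid $x$ earns at most $p(0)x$, with equality if $x\le j$. Hence,
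$$\text{every allocation in }S_j\text{ is a best response.}\tag{1}$$
In particular, all of $S_n$ consists of best responses to $\sigma^0$.

Let $P_j$ be the polytope of marginals of permutation-invariant mixed strategies on $S_j$. It lies in the affine space $L_j$ of signed measures on $\{0,\dots,j\}$ with mass $1$ and mean $m$. Put $j=n$ if $\gamma>0$ and $j=n-1$ if $\gamma=0$. We claim that $p^0$ is interior to $P_j$ relative to $L_j$.

If not, a supporting hyperplane gives a non-affine function $\varphi$ on $\{0,\dots,j\}$ such that every allocation in the support of $\sigma^0$ maximizes $\sum_k\varphi(s_k)$ over $S_j$.

If $\gamma>0$, varying the split within one pair shows that both $\varphi(x)+\varphi(n-x)$ and $\varphi(x)+\varphi(n-1-x)$ are constant. Subtracting, we find that $\varphi$ is affine, a contradiction.

If $\gamma=0$, then $\varphi(x)+\varphi(j-x)$ is a constant $c$, and the maximum is $Kc/2$. As in the proof of EK, we use the reflection $s_k\mapsto j-s_k$, which preserves $S_j$. The values of an allocation and its reflection add up to $Kc$, so every allocation in $S_j$ is a maximizer. Comparing
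$$(x,\,x,\,j-x,\,j-x,\dots)\quad\text{and}\quad(x-1,\,x+1,\,j-x,\,j-x,\dots)$$
again shows that $\varphi$ is affine. This proves the claim.

Let $\tau$ be the uniform distribution on $S_n$, and let $q$ be its marginal. If $\gamma>0$, then $(p^0-\rho q)/(1-\rho)\in P_n$ for small $\rho>0$. Mixing a corresponding strategy with $\tau$, with weights $1-\rho$ and $\rho$, gives a strategy with marginals $p^0$ and support $S_n$. By (1), it forms an equilibrium with $\sigma^0$.

If $\gamma=0$, then $N\ge2(n-1)\ge n$, so $q(n)>0$. For small $\varepsilon>0$, define a distribution on $\{0,\dots,n\}$ by
$$p^\varepsilon=\frac1{n-2\varepsilon}\big(1,\dots,1,\ 1-(n+1)\varepsilon,\ (n-1)\varepsilon\big).$$
Its mean is $m$. With $\rho=p^\varepsilon(n)/q(n)$, the vector $(p^\varepsilon-\rho q)/(1-\rho)$ lies in $L_{n-1}$ and tends to $p^0$ as $\varepsilon\to0$. It therefore lies in $P_{n-1}$ for small $\varepsilon$. As before, we obtain a strategy with marginals $p^\varepsilon$ and support $S_n$. Since $\sigma^0$ is supported on $S_{n-1}$, it is a best response by (1). This completes the proof.

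### 3.3 Illustration

**Corollary 1.** *In $\mathcal B_0(120,6)$, every allocation with no bid above 41 is good.*

**Proof.** This is Proposition 1 with $n=41$. ∎

For instance, $(41,41,38,0,0,0)$ is good. In the equilibrium just constructed, $A$ earns $120/41$ and $B$ earns $120/(41-2\varepsilon)$.

## 4. Strategies that are never good

### 4.1 A uniform bound

**Proposition 2.** *There is an absolute constant $C$ with the following property. Impose Assumptions 1 and 3, and let $N\ge K$. Then, in every equilibrium, neither player uses a bid above $2m+C$. Moreover, on every battlefield,*
$$\Big|\Pr(X_k<x)-\frac xn\Big|\le\frac Cn\qquad(x=0,\dots,n),$$
*and the same holds for $Y_k$.*

**Proof.** See the Appendix. ∎

**Corollary 2.** *Under Assumptions 1 through 3, the set of good strategies contains $S_{2m}$ and is contained in $S_{2m+C}$.*

**Proof.** Combine Proposition 2 with EK (Prop. 2). ∎

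### 4.2 Discussion

The proof assigns each player a shadow price for the resource. Because the budget binds in every realization, a bid used in equilibrium need not be optimal at that price. The key estimate is that the total shortfall of an equilibrium allocation is worth a bounded number of units, independently of $N$, $K$, and $\alpha$. The lowest and highest bids on each battlefield then pin down the prices.

### 4.3 Illustration

For the example raised by EK, a direct argument is available.

**Proposition 3.** *In $\mathcal B_0(120,6)$, no allocation with at least three empty battlefields and a bid of at least 50 is good. In particular, $(60,30,30,0,0,0)$ is not good.*

**Proof.** Suppose that $s=(s_1,s_2,s_3,0,0,0)$ with $s_1\ge50$ is a best response to $Y$. Put $T=\mathrm E(Y_1+Y_4+Y_5+Y_6)$. A bid that is uniform on $\{0,\dots,j\}$ beats a bid $y$ with probability at least $(j-y)/(j+1)$.

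Consider keeping $s_2$ and $s_3$, and splitting 50 units uniformly within one of the pairs $\{1,4\}$ and $\{5,6\}$, chosen by a fair coin. Any surplus is placed arbitrarily. This earns at least $(200-T)/102$ on those four battlefields, where $s$ earns at most $1$. Hence, $T\ge98$.

Now split 30 units uniformly within $\{2,3\}$, and 45 units within each of the other two pairs. This earns at least
$$\frac{T-60}{31}+\frac{180-T}{46}\ \ge\ \frac{38}{31}+\frac{82}{46}\ >\ 3 .$$
But $s$ earns at most $3$, a contradiction. ∎

## 5. The good strategies of large games

**Proposition 4.** *There is an absolute constant $K_0$ with the following property. Impose Assumptions 1 and 2, let $\alpha=0$, and suppose that $K\ge K_0$ and $m\ge K_0$. Then an allocation is good if and only if none of its bids exceeds $2m+1$.*

**Proof.** See the Appendix. ∎

The main step shows that, in large games, parity is the only possible reason why a bid used in equilibrium is not optimal at the shadow price (Lemma A.4). A player may prefer odd bids on some battlefields and even bids on the others, yet be unable to follow this pattern with exactly $N$ units. She then departs from it on exactly one battlefield. Given this structure, a bid above $2m+1$ forces either overspending or too many departures.

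## 6. Extension: symmetric equilibria

In the divisible case, the additional strategies of Proposition 1 arise only in asymmetric equilibria. The following result holds for games of any size.

**Proposition 5.** *Impose Assumptions 1 and 2, and let $\alpha\in[0,1)$. In every symmetric equilibrium, all marginals are uniform on $\{0,\dots,2m\}$.*

**Proof.** Let $p_k$ be the marginals. Put $r_k=\Pr(X_k>2m)$ and $D_k=\sum_{x\le2m}(p_k(x)-1/n)^2$. The probability of a tie on battlefield $k$ is at least $D_k+(1-2r_k)/n$. So the equilibrium payoff is at most
$$\frac K2-\frac{1-\alpha}2\sum_k\Big(D_k+\frac{1-2r_k}n\Big).$$
Deviating to $\sigma^0$ yields
$$\frac1n\sum_k\mathrm E\Big(2m+\frac\alpha2-X_k\Big)_+\ \ge\ \frac K2-\frac{(1-\alpha)K}{2n}+\frac{1-\alpha/2}{n}\sum_kr_k .$$
Comparing gives $(1-\alpha)\sum_kD_k+(\alpha/n)\sum_kr_k\le0$. Hence, every $D_k$ vanishes. ∎

## 7. Conclusion

Under Assumptions 1 through 3, twice the fair share is the correct threshold for good strategies up to an absolute constant. If ties are worthless and the game is large, the exact threshold is one unit higher. We have not found the exact set of good strategies for $0<\alpha<1$, or for small games such as $\mathcal B_0(120,6)$. Nor have we treated odd $K$.

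## A. Appendix

Throughout, we impose Assumptions 1 and 3 and $N\ge K$, so that $n\ge3$. We fix an equilibrium, with payoffs $V$ for $A$ and $W$ for $B$. Constants implied by $O(\cdot)$ are absolute. Every statement about $A$ has a counterpart for $B$, until we break the symmetry in the proof of Proposition 4.

For all integers $x\ge0$, define the nondecreasing functions
$$f_k(x)=\Pr(Y_k<x)+\tfrac\alpha2\Pr(Y_k=x),\qquad g_k(x)=\Pr(X_k<x)+\tfrac\alpha2\Pr(X_k=x).$$
The strategy $\sigma^0$ beats a bid $y$ with probability at least $1-\lambda(y+1)$. It therefore guarantees $K-\lambda(N+K)\ge K/2-K/(2n)$. Since $V+W\le K$,
$$|V-K/2|\le K/(2n).\tag{A.1}$$
For $t\in[0,1]$, let $\phi_k(t)=\min\{x:f_k(x)\ge t\}$. Then
$$\sum_k\int_0^1\phi_k=\sum_k\sum_{x\ge0}\big(1-f_k(x)\big)=N+K\Big(1-\frac\alpha2\Big)\le N+K.\tag{A.2}$$

**Lemma A.1.** *There are numbers $v\in[1,36n]$ and $a_k\ge0$, and bids $z_k$, such that*
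$$h_k(x):=a_k+x-vf_k(x)\quad\text{and}\quad d:=N+\sum_ka_k-vV$$
*have the following properties.*

1. *$h_k\ge0$ and $h_k(z_k)=0$.*
2. *$\sum_kh_k(s_k)\ge d$ for all $s\in S$, with equality on the support of $X$. Moreover, $0\le d\le N$.*
3. *$|V-\sum_kf_k(z_k)|\le1/2$.*

**Proof.** Let $a_k(v)=\max_{x\ge0}(vf_k(x)-x)$ and $\Psi(v)=\sum_ka_k(v)-vV$. The function $\Psi$ is convex and piecewise linear, with $\Psi(0)=0$. Its slope is $\sum_kf_k(0)-V\le0$ on $[0,1]$, and $K-V>0$ for large $v$. So it has a minimizer $v\ge1$. Put $a_k=a_k(v)$.

By the first-order condition, $V$ lies between the two values of $\sum_kf_k(z_k)$ obtained by choosing the smallest zero of every $h_k$ and the largest zero of every $h_k$. Switching one battlefield at a time changes this sum by at most $1$. This gives properties 1 and 3. Property 2 follows from the equilibrium condition and $d=N+\Psi(v)$.

Finally, $a_k\ge5v/6-\phi_k(5/6)$ and $\phi_k(5/6)\le6\int_0^1\phi_k$. Since $V\le2K/3$, (A.2) gives $0\ge\Psi(v)\ge Kv/6-6(N+K)$. Thus, $v\le36(m+1)\le36n$. ∎

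The counterparts of $v,a_k,d,h_k$ for player $B$ are denoted by $w,b_k,e,h'_k$. A bid $x$ is *tight* for $A$ on battlefield $k$ if $h_k(x)=0$. Note that $h_k(x)\le d$ if $A$ uses $x$, and that $h_k(x+1)\le h_k(x)+1$ for all $x$.

**Lemma A.2.** *$d=O(1)$ and $e=O(1)$.*

**Proof.** Let $t_k=f_k(z_k)$, labeled in increasing order, and let $\delta=V-\sum_kt_k$. For $k\le K/2$, put
$$u_k=t_k+t_{K+1-k}+\delta-1,\qquad\text{and let}\qquad\kappa=\sum_{k\le K/2}(1-|u_k|).$$
The function $H_k(t)=a_k+\phi_k(t)-vt$ is nonnegative and vanishes at $t_k$.

Fix $k\le K/2$, $l=K+1-k$, and $\varepsilon>0$. Take $r_k,r_l\in[0,1]$ with $r_k+r_l=1+u_k+\varepsilon$, and put $r_j=t_j$ for all other $j$. Then $\sum_jr_j=V+\varepsilon$. The bids $\phi_j(r_j)$ earn more than $V$, so they total at least $N+1$. Hence,
$$H_k(r_k)+H_l(r_l)\ge d+1-v\varepsilon .$$
The admissible values of $r_k$ have measure at least $1-|u_k|-\varepsilon$. Integrate, let $\varepsilon\to0$, and sum over the pairs. By (A.1), (A.2), and $v\le36n$,
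$$\kappa(d+1)\le\sum_k\int_0^1H_k\le d+K+v\Big(V-\frac K2\Big)\le d+19K.\tag{A.3}$$

It remains to bound $\kappa$ from below. The average of the $u_k$ is $\bar u=\delta(1-2/K)+2V/K-1$, so
$$|\bar u|\le\frac12-\frac1K+\frac1n\le\frac56 .$$
Any two of the $u_k$ differ by at most $1$, because the $t_k$ are paired in opposite order. Their variance is thus at most $1/4$, and
$$\kappa\ge\frac K2\Big(1-\sqrt{\bar u^2+1/4}\Big)\ge\frac K{100}.$$

Suppose that $n\ge100$. The same inequality gives $\kappa\ge1.1$ for $K=6$, where $|\bar u|\le0.35$, and for $K\ge8$, where $|\bar u|\le0.51$. For $K=4$, we have $|u_1+u_2|\le0.52$ and $\sum_kt_k\in[1.48,2.52]$. The latter implies $t_3\ge0.16$ and $t_2\le0.84$, so that
$$|u_1-u_2|=|(t_4-t_3)-(t_2-t_1)|\le0.84 .$$
Therefore, $\kappa=2-\max\{|u_1+u_2|,|u_1-u_2|\}\ge1.1$ in this case as well.

If $n<100$ and $K<110$, then $d\le N=O(1)$. Otherwise, $\kappa\ge\max\{1.1,K/100\}$. Hence, $\kappa-1\ge K/1100$, and (A.3) gives $d=O(1)$. ∎

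**Lemma A.3.** *The quantities $a_k$, $b_k$, $v-n$, and $w-n$ are $O(1)$. So are $h_k(x)$ and $h'_k(x)$ for $0\le x\le n$.*

**Proof.** Let $\xi_k$ be the highest bid that $A$ uses on battlefield $k$. From $h_k(\xi_k)\le d$ and $g_k(\xi_k+1)=1$, we get
$$w-b_k-1\le\xi_k\le v-a_k+d.\tag{A.4}$$
Together with the counterpart for $B$, this yields $a_k-b_k=v-w+O(1)$.

Let $x$ be the lowest bid used by either player on battlefield $k$, and suppose that $A$ uses it. Then $f_k(x+1)\ge\Pr(Y_k=x)\ge2f_k(x)$. Hence, $a_k+x+1\ge2(a_k+x-d)$, and so $a_k\le2d+1$. Thus, $\min\{a_k,b_k\}=O(1)$ on every battlefield.

Let $\bar a$ and $\bar b$ be the averages over battlefields. The definition of $d$, (A.1), and $v,w\le36n$ give
$$v=2m+2\bar a+O(1),\qquad w=2m+2\bar b+O(1).$$
Suppose without loss of generality that $v\ge w$. Then $b_k=O(1)$ and $a_k=v-w+O(1)$ for all $k$. It follows that $w=2m+O(1)$ and $v-w=2(v-w)+O(1)$. This proves the first assertion.

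Next, suppose that $A$ uses a bid $x\ge j$, and that $B$ uses none of $x-j,\dots,x-1$. Then
$$f_k(x)-f_k(x-j)=\tfrac\alpha2\Pr(Y_k=x)\le f_k(x+1)-f_k(x).$$
Multiplying by $v$ gives $j-d\le1+d$. So, below any used bid that exceeds a constant, the opponent uses a strictly smaller bid at bounded distance.

Descending from $\xi_k=n+O(1)$, we see that each $x\in[0,n]$ is either $O(1)$ or lies at most $O(1)$ above a bid used by $A$. Since $h_k(0)\le a_k$ and $h_k$ rises by at most $1$ per step, $h_k(x)=O(1)$. ∎

**Proof of Proposition 2.** The bound on the bids follows from (A.4) and Lemma A.3. Since $v\ge1$ and $v=n+O(1)$, we have $1/v=O(1/n)$. Hence, $f_k(x)=x/n+O(1/n)$ for $0\le x\le n$. For $x\ge1$, the probability $\Pr(Y_k<x)$ lies between $f_k(x-1)$ and $f_k(x)$. The argument for $X_k$ is the same. ∎

From now on, $\alpha=0$ and Assumption 2 holds, so that $n=2m+1$ and $N$ is even. The symbol $o(1)$ refers to $\min\{K,m\}\to\infty$, uniformly over equilibria. We now have
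$$a_k=h_k(0),\qquad v\Pr(Y_k=x)=1+h_k(x)-h_k(x+1).\tag{A.5}$$
In particular, by Lemma A.3, every bid has probability $O(1/n)$.

**Lemma A.4.** *Let $K$ and $m$ be sufficiently large. Then either $d=0$, or $0<d\le1$ and each battlefield has a parity, said to be favored by $A$, such that:*

1. *Each of the two parities is favored on an odd number of battlefields.*
2. *$h_k(x)\ge d$ for every unfavored bid $x$.*
3. *Every allocation in the support of $X$ has exactly one unfavored bid. There $h_k=d$, and all other bids of the allocation are tight.*

**Proof.** Let the favored parity on battlefield $k$ be that of $z_k$. Let $d^*\le1$ be the smallest value of $h_k(x)$ over all battlefields and all unfavored bids, attained at $(k^*,x^*)$. Put $d_0=d^*$ if $\sum_kz_k$ is odd, and $d_0=0$ otherwise. In the first case, every allocation has an odd number of unfavored bids. Hence, $d\ge d_0$, and the lemma follows once we show that $d=d_0$.

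*Cheap bids.* Call $x$ *cheap* for $A$ on battlefield $k$ if $h_k(x)\le(d-d_0)/\sqrt K$. Let $\Gamma_k$ be the set of such bids, and define cheap bids for $B$ analogously. An allocation in the support of $X$ has at most $1+\sqrt K$ bids that are not cheap. Indeed, after omitting at most one unfavored bid, the values of $h_k$ total at most $d-d_0$.

Call a battlefield *regular* if each player's bid there is cheap with probability at least $1-K^{-1/4}$. All but $o(K)$ battlefields are regular. We claim that, on a regular battlefield,
$$x\in\Gamma_k\ \text{ or }\ x+1\in\Gamma_k\qquad\text{for all but }o(n)\text{ integers }x\in[0,n].\tag{A.6}$$

Call $x$ *heavy* for $A$ if $w\Pr(X_k=x)\ge1/2$, and for $B$ if $v\Pr(Y_k=x)\ge1/2$. By (A.5) and Lemma A.2, if $x\ge1$ is cheap for one player, then $x-1$ is heavy for the other. By (A.5) and Lemma A.3, there is a constant $L$ such that every interval $[x,x+L]\subseteq[0,n]$ contains a heavy bid of $A$.

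Only $o(n)$ bids are heavy but not cheap for some player. Suppose that $[x,x+L]$ contains none of them. Start from a heavy bid of $A$ in this interval and descend one unit at a time. The bids encountered are heavy, and hence cheap, alternately for $A$ and $B$. This proves (A.6).

*Sums of cheap bids.* Label four regular battlefields other than $k^*$ as $1,\dots,4$. Put $\Sigma=\Gamma_1+\Gamma_2$ and $\Sigma'=\Gamma_3+\Gamma_4$, and let $I$ be the set of integers in $[0.01n,1.99n]$. For $c\in I$, at least $0.005n-o(n)$ elements $x$ of $\Gamma_1$ satisfy $x,c-x\in[0,n]$. By (A.6), one of them has $c-x$ or $c-x+1$ in $\Gamma_2$. So $\Sigma$, and likewise $\Sigma'$, contains at least one of any two consecutive elements of $I$.

Suppose that $t\notin\Sigma+\Sigma'$. Then $\Sigma$ and $t-\Sigma'$ are disjoint, so they alternate on $I_t=I\cap(t-I)$. Thus, each of $\Sigma$ and $\Sigma'$ coincides on $I_t$ with a parity class, and the two parities add up to $t+1$ modulo $2$. If $t,t'\in[0.3n,3.7n]$ and $|t-t'|\le1.1n$, then $I_t$ and $I_{t'}$ share at least two consecutive integers. If, in addition, $t-t'$ is odd, it follows that
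$$t\in\Sigma+\Sigma'\quad\text{or}\quad t'\in\Sigma+\Sigma'.\tag{A.7}$$

*Construction of an allocation.* We have $z_k=vf_k(z_k)-a_k\le v$. By Lemma A.1, $\sum_kz_k=N-d+O(v)=N+O(n)$. Hence, a fixed positive fraction of the battlefields have $z_k\le0.7n$, and a fixed positive fraction have $z_k\ge0.3n$. On regular battlefields, (A.6) allows us to replace a bid of the first kind by a cheap bid near $n$, and a bid of the second kind by a cheap bid near $0$. Each replacement changes the total by an amount between $0.2n$ and $1.1n$.

Start from $z$ and make $O(1)$ such replacements outside $\{1,2,3,4,k^*\}$, until the budget $t$ left for battlefields $1,\dots,4$ lies in $[1.4n,2.6n]$. Replacing $z_{k^*}$ by $x^*\le v+1$ would leave a budget $t'$, where $t-t'$ is odd and $|t-t'|\le1.1n$. By (A.7), there is an allocation $s\in S$ with $s_{k^*}\in\{z_{k^*},x^*\}$ that agrees with $z$ elsewhere, except for $O(1)$ cheap bids.

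Suppose that $s_{k^*}=x^*$. If $\sum_kz_k$ is odd, then $h_{k^*}(x^*)=d_0$. If it is even, then some other bid of $s$ is unfavored. That bid is cheap, so $x^*$ is cheap by minimality. In all cases,
$$d\le\sum_kh_k(s_k)\le d_0+O\Big(\frac{d-d_0}{\sqrt K}\Big).$$
For large $K$, this forces $d=d_0$. ∎

If $d=0$, we regard all bids as favored by $A$. In either case, tight bids are favored, used favored bids are tight, and the probabilities of $A$'s unfavored bids total at most $1$ over all battlefields. Lemma A.4 and (A.5) also give the following rules on each battlefield, with counterparts for $B$.

**(R1)** If $x\ge1$ is tight for $A$, then $v\Pr(Y_k=x-1)\ge1+d$.

**(R2)** If $A$ uses $x\ge1$ and $B$ does not use $x-1$, then $d=1$ and $x$ is unfavored by $A$.

**(R3)** If $A$ uses $x$, then $x$ minimizes $h_k$ among the bids of its parity. Comparing $x$ with $0$ or $1$, with $x+2$, and with $x-2$ yields three consequences:

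- $vf_k(x)\ge2\lfloor x/2\rfloor$;
- $v\Pr(Y_k\in\{x,x+1\})\le2$;
- if $x\ge2$, then $B$ uses $x-1$ or $x-2$.

**Proof of Proposition 4.** Sufficiency is Proposition 1. For necessity, suppose that $A$ uses a bid $M\ge2m+2$ on battlefield $1$.

*Step 1: Lower bounds on $v$ and $w$.* By (R3), $v\ge2m+2$, and $B$ uses a bid $y\in\{M-2,M-1\}$. Since $g_1(y)<1$, (R3) also gives $w>wg_1(y)\ge2m$. If $d=e=0$, then $B$ uses the tight bid $M-1$, and so $w>2m+1$.

*Step 2: $w<2m+1$.* We distinguish three types of battlefield.

- Type O: $A$ favors odd bids, $B$ favors even bids, and $\Pr(X_k\text{ even})+\Pr(Y_k\text{ odd})=o(1)$.
- Type E: the same with the players exchanged.
- Type Z: $d=e=0$ and $a_k=b_k=0$.

We claim that all but $o(K)$ battlefields have one of these types. Suppose first that $d=e=0$. By (R2), the opponent uses the bid just below every positive used bid. If both players use $0$, the battlefield has type Z. If only one does, she uses only even bids and her opponent only odd bids.

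Suppose next that $d>0$; the case $e>0$ is symmetric. Consider a bid $y$ used by $B$ whose parity is favored by $A$. Either $y=0$, or $y$ is unfavored by $B$, or $y\ge1$ is tight for $B$. In the last case, (R1) gives $\Pr(Y_k=y)=O(\Pr(X_k=y-1))$, and $y-1$ is unfavored by $A$. Summed over all battlefields, such bids of $B$ therefore have probability $O(1+K/n)=o(K)$. Since each player's unfavored bids have total probability at most $1$, the claim follows.

Now we estimate expected bids. We have
$$\mathrm EY_k=2\sum_{j\ge0}\Pr(Y_k\ge2j+1)-\Pr(Y_k\text{ odd})=2\sum_{j\ge1}\Pr(Y_k\ge2j)+\Pr(Y_k\text{ odd}).$$
Inserting $\Pr(Y_k\ge x)\ge(1-(a_k+x)/v)_+$ and using Lemma A.3, we obtain
$$\mathrm EY_k\ge\frac v2-a_k-\min\{\Pr(Y_k\text{ odd}),\Pr(Y_k\text{ even})\}-o(1),\tag{A.8}$$
with a counterpart for $X_k$.

On a battlefield of type O, $A$ uses an odd bid, which is tight. Descending by (R1), we find that $0$ is tight for $B$. Thus, $b_k=0$, and $\xi_k\ge w-1$ by (A.4). If $w>n$, then $\xi_k\ge n$. Either $\xi_k=n$, which is odd and hence tight, or $\xi_k\ge n+1$ and $h_k(\xi_k)\le1$. In both cases, $a_k\le v-n$. Likewise, on a battlefield of type E, we have $a_k=0$ and, since $v>n$, also $b_k\le w-n$.

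Suppose now that $w\ge n$. Write $v=n+2\mu$ and $w=n+2\omega$, so that $\mu\ge1/2$, $\omega\ge0$, and both are $O(1)$. Up to $o(1)$, (A.8) gives the following lower bounds.

| Type | $\mathrm EX_k-m$ | $\mathrm EY_k-m$ |
|---|---|---|
| O | $1/2+\omega$ | $1/2-\mu$ (if $\omega>0$) |
| E | $1/2-\omega$ | $1/2+\mu$ |
| Z | $\omega$ | $\mu$ |

On the remaining $o(K)$ battlefields, both quantities are at least $-O(1)$. By the budget constraints, each of them sums to zero over all battlefields.

If $\omega=0$, type Z does not occur by Step 1, and the first column gives a contradiction. If $\omega>0$, then
$$\mu\,(\mathrm EX_k-m)+\big(\omega+\tfrac14\big)(\mathrm EY_k-m)\ge\tfrac18-o(1)$$
for each of the three types, again a contradiction. Hence, $2m<w<2m+1$. By Step 1, $d>0$ or $e>0$.

*Step 3: $d=e=1$.* Since $w<2m+1$, the tight bids of $B$ are at most $2m$. By (R3), the bids used by $B$ are at most $2m+1$. Consequently,
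$$\text{if }B\text{ does not use }2m+1\text{ on battlefield }k,\text{ then }a_k\ge v-(2m+1)\ge1.\tag{A.9}$$

(a) Suppose that $e>0$ and that $B$ favors odd bids on battlefield $l$. We show that $d=1$ and that $A$ favors odd bids there too. The bid $2m+1$ is favored by $B$ but not tight, so it is not used. Hence, $a_l\ge1$. Let $z$ be the lowest tight bid of $B$. It is odd, and $A$ uses $z-1$. If $z=1$, then $A$ uses $0$ although $h_l(0)\ge1$, so $d=1$ and $0$ is unfavored. If $z\ge3$, then $z-2$ is favored by $B$ but not tight, hence not used, and (R2) gives the assertion.

(b) Suppose that $d>0$ and that $A$ favors even bids on battlefield $k$. We show that $e>0$ and that $B$ favors even bids there too. Let $z$ be the lowest tight bid of $A$, which is even. If $z\ge2$, then $B$ uses $z-1$ while $A$ does not use $z-2$. By (R2), $e=1$ and $z-1$ is unfavored. If $z=0$, then $a_k=0$. By (A.9), $B$ uses $2m+1$, which is not tight and hence unfavored.

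By part 1 of Lemma A.4, (a) and (b) show that $d=1$ and $e>0$. They also provide a battlefield $k$ on which both players favor even bids, and a battlefield $l$ on which both favor odd bids.

Suppose that $e<1$. By the proof of (b), $B$ uses $2m+1$ on $k$. Alternating between (R2) and (R1), we find that $2m,2m-2,\dots,0$ are all tight for $A$ on $k$. By (A.5) and $d=1$, player $B$ uses none of them. So her bid on $k$ is always unfavored, and her bid on $l$ never is. But on $l$ she uses the even bid just below a tight bid of $A$. This contradiction shows that $e=1$.

*Step 4: Counting unfavored bids.* Let $k$ and $l$ be any two battlefields as in Step 3. Let $J$ be the number of positive favored bids that $B$ uses on $k$, plus the corresponding number on $l$. Each such bid $y$ is tight, so $y\le2m$. By (R1), $A$ makes the unfavored bid $y-1$ with probability at least $2/w$. Hence, $2J\le w$, and so $J\le m$. By (R3), each such $y$ has probability at most $2/v$.

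The favored bids of $B$ on $k$ and $l$ have total probability at least $1$, and $0$ is favored only on $k$. Together with (A.5) and $h_k(1)\ge1$, this gives
$$a_k\ge v\Pr(Y_k=0)\ge v-2J>0 .$$
Any bid $x$ that $A$ uses on $k$ satisfies $a_k+x-1\le vf_k(x)\le v$, and therefore $x\le2J+1$.

Moreover, $B$ uses the favored bid $0$ on $k$, so $b_k=0$. As $h'_k(2m+1)\ge1$, we get $wg_k(2m+1)\le2m$. In other words,
$$\Pr(X_k\ge2m+1)\ge\frac{w-2m}w>0 .$$
It follows that $J=m$, and that the highest bid of $A$ on $k$ is the unfavored bid $2m+1$.

The unfavored bids of $A$ that we have identified are all at most $2m+1$. Their total probability is at least $2m/w+(w-2m)/w=1$, so $A$ uses no other unfavored bid. Hence, $M$ is favored on battlefield $1$, and thus tight. By (R1), $B$ uses $M-1$, which forces $M=2m+2$.

So $A$ favors even bids on battlefield $1$, and by (b) we may take $k=1$. But then her highest bid there is $2m+1<M$. This contradiction proves the proposition. ∎
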